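\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{On the price of data splitting for the split likelihood ratio test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The split likelihood ratio test is valid for every null hypothesis, but its loss of power and its best splitting ratio have been studied mainly in special models. We determine the worst-case price of splitting without regularity conditions. Given any joint density for $n$ observations, we fit a single density to $(1+\varepsilon)n$ other observations so that, with high probability, its log-likelihood is at least as large up to a term $O(\log^2 n)$. The only assumption is a polynomial bound on the true density, and no dimension enters. Up to this term, an even split of about $2n$ observations therefore matches every sequential or mixture likelihood ratio test on $n$ observations, whatever the null hypothesis. For Lipschitz parametric null hypotheses, regular or singular, it matches every test. In general neither half can be shortened. For point null hypotheses and vanishing error probabilities, we further obtain the exact worst-case efficiency of every finite scheme of nested splits. It equals one minus the value of an inspection game. In particular, two nested fits guarantee more than cross-fitting or subsampling with any fixed number of splits.
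\end{abstract}

\tableofcontents

\section{Introduction}

Universal inference \citep{wrb} turns likelihood ratios into tests that hold their level in finite samples. Its basic tool is the \textit{split likelihood ratio test} (SLRT), which fits a density to one part of the data and compares it with the best null density on the other part. A user must decide how to divide the data and would like to know what the division costs. Questions of this kind go back at least to \citet{cox}.

The available answers concern particular models. \citet{dunn} optimize the splitting ratio for a Gaussian mean. \citet{sd} derive the limit distribution of the SLRT in regular models and find that the best ratio depends on the dimensions of both hypotheses; see also \citet{tse}. They examine by simulation whether their choice remains good at singularities and how it interacts with cross-fitting. \citet{shi} obtain the detection rate in a Gaussian mixture. Other work sharpens the critical value \citep{takatsu,pull} or selects the split by optimal stopping in multiple testing \citep{gui}. Against a fixed alternative that can be estimated consistently, a vanishing training fraction retains the optimal exponential rate \citep{pull}. These results do not say what splitting costs when the null hypothesis is arbitrary and the alternative is hard to learn from the data at hand.

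Our aim is an answer that holds across models. After reviewing the tests in Section~\ref{background}, we prove in Section~\ref{theory} that one fitted density dominates any sequential likelihood, with high probability and up to a term of order $\log^2 n$. The comparison does not involve the null hypothesis and so applies to all null hypotheses at once. Together with a lower bound, it shows that the price of splitting is a factor of two in sample size and that only the even split attains this price. Section~\ref{extension} treats tests with $K$ nested fits, for which the factor becomes $1+1/K$. For point null hypotheses it also gives the exact efficiency of every finite splitting scheme relative to the best test, with no assumption on the distributions. Section~\ref{conclusion} discusses the scope of the results.

Several known ideas enter the proofs. \emph{In expectation}, an average of predictive densities performs as well as the sequential predictor \citep{barron,yb}. This says little about power, and such averages can behave poorly in probability \citep{audibert}. High-probability risk bounds have been derived from regret bounds \citep{hoeven}, whereas we compare with the realized likelihood of an arbitrary predictor. We use the geometry of the star and midpoint estimators \citep{audibert,kanade}, an entropy coupling in the spirit of \citet{marton}, and the martingale induced by a test \citep{koning}. The lower bounds use polynomial secret sharing \citep{shamir}. The inspection game was solved by \citet{diamond}.

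\paragraph*{Notation.} We write $x_{[t]}=(x_1,\dots,x_t)$. The distribution with density $q$ is $Q$, and $\E_q f=\int f\,dQ$ even when the function $f$ is random. Constants $C$ may change from line to line. Suprema of likelihoods are assumed to be measurable.

\section{Background on the split likelihood ratio test}\label{background}

All densities are taken with respect to a probability measure $\mu$ on a sample space $\cX$. This is no restriction, as a $\sigma$-finite dominating measure can be replaced by an equivalent probability measure. The observations are i.i.d.\ with density $q$, and we test $H_0:q\in\cP_0$. An \textit{estimator} is a measurable map from a sample and independent random numbers to densities. Its values need not lie in a given model.

Divide $N$ observations into samples $D_0$ and $D_1$ of sizes $n_0$ and $n_1$. The splitting ratio is $m_0=n_0/N$. For an estimator $\widehat q$ based on $D_1$, the split likelihood ratio is
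\[
T^{\rm split}=\frac{\prod_{X\in D_0}\widehat q(X)}{\sup_{p\in\cP_0}\prod_{X\in D_0}p(X)}.
\]
Universal inference is also possible without setting any data aside \citep{wrb}. Write a joint density on $\cX^n$ as a product of predictive densities, $r(x)=\prod_t r_t(x_t\mid x_{[t-1]})$, and define the \textit{sequential likelihood ratio}
\[
T^{\rm seq}=\frac{r(X_1,\dots,X_n)}{\sup_{p\in\cP_0}\prod_{t=1}^n p(X_t)}.
\]
Examples of $r$ are the running maximum likelihood predictor, any Bayes mixture and the normalized maximum likelihood. We set either ratio to $\infty$ if its denominator vanishes. Both have expectation at most one under $H_0$, so rejection above $1/\alpha$ gives a level $\alpha$ test.

\begin{remark}\label{mle}
A general guarantee requires freedom in the choice of estimator. Consider testing a zero mean in the model $\mathcal N_d(\theta,\mathrm{Id})$ with $n\|\theta\|^2=d^{3/4}\to\infty$. A chi-square test on $n$ observations has vanishing error probabilities. With the maximum likelihood estimator, fixed $m_0$ and $N=O(n)$, the moment formulas in \citep{sd} show that $\log T^{\rm split}$ has mean of order $-d$ and variance $O(d)$. The power thus tends to zero.
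\end{remark}

\section{Model-free theory for the SLRT}\label{theory}

\subsection{Domination of sequential likelihoods}

The following theorem is our main result. The SLRT corresponds to $k=0$, and positive $k$ is needed in Section~\ref{extension}.

\begin{theorem}[One fit dominates any sequential likelihood]\label{main}
Let $\varepsilon,\delta\in(0,1)$. There are constants $C$ and $n_*$, depending only on $\varepsilon$ and $\delta$, with the following property. For all $n\ge n_*$, $\kappa\ge1$, $0\le k<n$ and all predictive densities $r_1,\dots,r_n$, there is an estimator $\widehat q$ based on a sample $D_1$ of size $\lceil(1+\varepsilon)n\rceil$ such that
\[
\sum_{t=k+1}^n\log\widehat q(X_t)\;\ge\;\sum_{t=k+1}^n\log r_t(X_t\mid X_{[t-1]})-C\log^2(\kappa n)
\]
with probability at least $1-\delta$. This holds whenever $X_{[n]}$ and $D_1$ are i.i.d.\ samples from a density $q\le\kappa$ and $(X_{k+1},\dots,X_n)$ is independent of $(X_{[k]},D_1)$.
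\end{theorem}

We prepare the proof with three lemmas. The first shows that polynomially many resamples from a slightly larger sample reproduce any event that is not too rare.

\begin{lemma}[Resampling]\label{resample}
Let $\varepsilon,\delta\in(0,1)$. There are $C$ and $n_*$, depending only on $\varepsilon$ and $\delta$, such that for $n\ge n_*$, $m\le n$ and $\kappa\ge1$ the following holds. From a sample $D$ of size $m+\lceil\varepsilon n\rceil$ one can generate a random list of at most $(\kappa n)^C$ elements of $\cX^m$ such that, for every $q\le\kappa$ and every set $E$ with $Q^m(E)\ge\delta$, the list meets $E$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Put $a=1-\varepsilon/4$. We build a sequence by visiting the at most $2n$ points of $D$ in turn. With probability $a$ we append the current point. If we do not, then with probability $1/(2n)$ we append a fresh draw from $\mu$. Let $Y$ consist of the first $m$ appended points, completed in a fixed way if there are fewer. Denote the law of this experiment, including $D$, by $\mathbf P$. The list will consist of conditionally independent copies of $Y$ given $D$. We need a lower bound on $\pi(D)=\mathbf P(Y\in E\mid D)$.

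Define a second law $\mathbf Q$ as follows. At each step, let $h$ be the $Q$-density of the next coordinate under $Q^m(\cdot\mid E)$, given the points appended so far. Set $h=1$ once there are $m$ points. Draw the current point $X$ from $Q$, independently of the past, and append it with probability $\min\{ah(X),1\}$. If it is not appended, append a point according to the subprobability density
\[
\sigma=\frac{(ah-1)_+\,q}{1-a+\E_q(ah-1)_+}.
\]
The denominator is the probability that $X$ is not appended. Hence every step appends a point with probability $a$, and this point has density $hq$. The number of appended points is binomial with mean at least $m+\varepsilon n/2$. By Chebyshev's inequality, $\mathbf Q(Y\notin E)\le2/(\varepsilon^2n)$. Moreover, $D$ has the same law under $\mathbf P$ and $\mathbf Q$.

Let $\psi(h)=h\log h-h+1$. For a constant depending only on $a$,
\[
(\min\{ah,1\}-a)^2\le C\psi(h),\qquad (ah-1)_+(1+\log h)\le C\psi(h).
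\]
Since $\sigma\le\kappa h/(1-a)$, one step contributes at most
\[
\frac{\E_q(\min\{ah,1\}-a)^2}{a(1-a)}+\int\sigma\log(2n\sigma)\,d\mu+\frac1n
\;\le\; C\log(\kappa n)\,\E_q\psi(h)+\frac1n
\]
to the divergence $\mathrm{KL}(\mathbf Q\|\mathbf P)$, conditionally on the past. Each of the $m$ conditional densities $h$ is used for at most $1/a$ steps on average. By the chain rule, their values $\E_q\psi(h)$ have expected sum $-\log Q^m(E)\le\log(1/\delta)$. Thus $\mathrm{KL}(\mathbf Q\|\mathbf P)\le C\log(\kappa n)$.

The event $F=\{Y\in E,\ \pi(D)\le\theta\}$ has $\mathbf P(F)\le\theta$. The data processing inequality gives
\[
\mathbf Q(F)\log(1/\theta)\le \mathrm{KL}(\mathbf Q\|\mathbf P)+\log2.
\]
For $\theta=(\kappa n)^{-C'}$ with $C'$ and $n$ large, the event $\{\pi(D)\le\theta\}$ therefore has probability at most $2\delta/3$. A list of $\lceil\theta^{-1}\log(3/\delta)\rceil$ copies suffices.
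\end{proof}

The second lemma is a variant of the geometric step in \citep{audibert,kanade}.

\begin{lemma}[Midpoints]\label{midpoint}
Let $s>0$ and let $G$ be a real function on a seminormed space. Suppose finitely many points $v_i$ and $v_{ij}$ satisfy
\begin{equation}\label{gap}
G(v_{ij})\ge\tfrac12G(v_i)+\tfrac12G(v_j)+8s\big(\|v_{ij}-v_i\|^2+\|v_{ij}-v_j\|^2\big).
\end{equation}
Let $i$ maximize $G(v_i)$, and let $j$ maximize $\frac12G(v_j)+2s\|v_i-v_j\|^2$ over a set $I$ of indices. Then $G(v_{ij})-G(v_l)\ge s\|v_{ij}-v_l\|^2$ for all $l\in I$.
\end{lemma}

\begin{proof}
The last term in \eqref{gap} is at least $2s\|v_i-v_j\|^2+2s\|v_{ij}-v_i\|^2$. By the choice of $j$ and then of $i$,
\[
G(v_{ij})\ge G(v_l)+2s\|v_i-v_l\|^2+2s\|v_{ij}-v_i\|^2\ge G(v_l)+s\|v_{ij}-v_l\|^2.\qedhere
\]
\end{proof}

Let $\cB$ be the convex set of densities with values in $[1/n,2\kappa n^2]$. Put
\[
b=\log(2\kappa n^3),\qquad s=\frac1{16(2+b)}.
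\]
If $f$ is the average of $f_1,\dots,f_l\in\cB$, then pointwise
\begin{equation}\label{jensen}
\log f-\frac1l\sum_{i=1}^l\log f_i\;\ge\;\frac{16s}{l}\sum_{i=1}^l\Big(\log\frac f{f_i}\Big)^2.
\end{equation}
To see this, average the inequality $e^{-y}-1+y\ge y^2/(2+b)$, valid for $y\le b$, over $y=\log(f/f_i)$.

\begin{lemma}[Two runs against a third]\label{three}
Let $r$ be a joint density on $\cX^m$ whose predictive densities lie in $\cB$. For $x,y\in\cX^m$ define
\[
f_{xy}=\frac1{2m}\sum_{t=1}^m\big\{r_t(\cdot\mid x_{[t-1]})+r_t(\cdot\mid y_{[t-1]})\big\}.
\]
Let $\delta\in(0,1)$. For all $z$ outside a set of $Q^m$-probability at most $2\delta$,
\[
Q^{2m}\Big\{(x,y):\ \sum_{t=1}^m\log f_{xy}(z_t)\ge\log r(z)-s^{-1}\log(6/\delta^3)\Big\}\ge\delta^2/6.
\]
\end{lemma}

\begin{proof}
Write $\ell_t=\log f_{xy}-\log r_t(\cdot\mid z_{[t-1]})$. We say that $(x,y)$ \emph{beats} $z$ if $\sum_t\E_q(\ell_t-s\ell_t^2)\ge0$.

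Among any three sequences, one is beaten by the other two. Indeed, for $m$-tuples $v$ of functions let $G(v)=\sum_t\E_qv^{(t)}$ and $\|v\|^2=\sum_t\E_q(v^{(t)})^2$. Take $v_x^{(t)}=\log r_t(\cdot\mid x_{[t-1]})$ and $v_{xy}^{(t)}=\log f_{xy}$. Then \eqref{jensen} with $l=2m$ gives \eqref{gap}, and we apply Lemma~\ref{midpoint} with $I$ consisting of the two indices other than $i$.

Let $Z$ be the set of $z$ that are beaten with $Q^{2m}$-probability less than $\delta^2/3$, and put $\zeta=Q^m(Z)$. Three independent sequences all lie in $Z$ with probability $\zeta^3$, and one of them is then beaten by the others. Thus $\zeta^3\le3\zeta\cdot\delta^2/3$, so $\zeta\le\delta$.

Now fix $(x,y)$ and let $z\sim Q^m$. As $e^u\le1+u+u^2$ for $|u|\le1$, successive conditioning shows that
\[
\exp\Big\{-s\sum_t\ell_t(z_t)+s\sum_t\E_q(\ell_t-s\ell_t^2)\Big\}
\]
has expectation at most one. The event that $(x,y)$ beats $z$ while $\sum_t\ell_t(z_t)<-s^{-1}\log(6/\delta^3)$ thus has probability at most $\delta^3/6$. By Fubini's theorem and Markov's inequality, its conditional probability given $z$ exceeds $\delta^2/6$ only on a set of $z$ of probability at most $\delta$. The claim holds outside this set and $Z$.
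\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We first reduce to predictive densities in $\cB$. Replace $r_t$ by $(1-1/n)\min\{r_t,\kappa n^2\}$ plus the constant in $[1/n,1]$ that restores total mass one. Since $q\le\kappa$, the event $r_t(X_t\mid X_{[t-1]})>\kappa n^2$ has probability at most $n^{-2}$. With probability at least $1-1/n$, the replacement therefore lowers the log-likelihood by at most $\log4$.

After dividing $\varepsilon$ by six, we may assume that $D_1$ contains disjoint samples $D',D'',D'''$ of sizes $n+\lceil\varepsilon n\rceil$, $3\lceil\varepsilon n\rceil$ and $\lceil\varepsilon n\rceil$. Partition $X_{k+1},\dots,X_n$ into at most $2/\varepsilon$ consecutive blocks of length at most $\varepsilon n$, and put $\eta=\varepsilon\delta/24$. Consider one block $B$ of length $m$. Let $W$ be the vector of all $X_t$ preceding it, and let $r(B\mid W)$ be the product of the predictive densities over $B$. Note that $B$ is independent of $(W,D_1)$.

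\emph{Step 1: Replacing the past.} Apply Lemma~\ref{resample} to $D'$, with $\eta$ in place of $\delta$, to obtain vectors $W_1,\dots,W_J$ of the same length as $W$. Condition on $B$ and let $\xi$ be an upper $\eta$-quantile of $r(B\mid W)$. Then $r(B\mid W)>\xi$ has probability at most $\eta$, while the set $\{w:r(B\mid w)\ge\xi\}$ has probability at least $\eta$. Hence, with probability at least $1-2\eta$,
\begin{equation}\label{s1}
r^*(B):=\frac1J\sum_{j=1}^Jr(B\mid W_j)\ge\frac{r(B\mid W)}J.
\end{equation}
The predictive densities of $r^*$ are convex combinations of those of $r$ and so lie in $\cB$.

\emph{Step 2: Candidate densities.} Apply Lemma~\ref{resample} to $D''$, with length $2m$ and with $\eta^2/6$ in place of $\delta$. For every pair $(x,y)$ in the list, form the \emph{candidate} $f_{xy}$ from $r^*$. The list, the density $r^*$ and the block $B$ are independent. By Lemmas~\ref{three} and~\ref{resample}, with probability at least $1-3\eta$ some candidate $f$ satisfies
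\begin{equation}\label{s2}
\sum_{X\in B}\log f(X)\ge\log r^*(B)-s^{-1}\log(6/\eta^3).
\end{equation}

\emph{Step 3: Aggregation.} Let $f_1,\dots,f_M\in\cB$ be the candidates from all blocks. They depend only on $D'$, $D''$ and random numbers, and $M\le(\kappa n)^C$. Put $G(v)=\sum_{X\in D'''}v(X)$ and $\|v\|^2=\sum_{X\in D'''}v(X)^2$. By \eqref{jensen}, the points $v_i=\log f_i$ and $v_{ij}=\log\{(f_i+f_j)/2\}$ satisfy \eqref{gap}. Choose $i,j$ as in Lemma~\ref{midpoint}, with $I$ the set of all indices, and define
\[
\widehat q=(f_i+f_j)/2.
\]
Then $\sum_{D'''}(\ell-s\ell^2)\ge0$ for each of the functions $\ell=\log(\widehat q/f_l)$.

Consider any fixed function $\ell$ with $|\ell|\le b$. Let $\theta=s/5$ and $\theta'=\theta m/|D'''|\le\theta$. Using $|\ell-s\ell^2|\le2|\ell|$ and $e^u\le1+u+u^2$, we obtain
\[
\log\E\exp\Big\{\theta'\sum_{D'''}(\ell-s\ell^2)-\theta\sum_B\ell\Big\}\le m\theta(5\theta-s)\,\E_q\ell^2=0.
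\]
The two events $\sum_{D'''}(\ell-s\ell^2)\ge0$ and $\sum_B\ell<-u$ thus occur together with probability at most $e^{-\theta u}$. Condition on the candidates and take a union bound over the triples $(i,j,l)$. With probability at least $1-\eta$,
\begin{equation}\label{s3}
\sum_{X\in B}\log\widehat q(X)\ge\max_l\sum_{X\in B}\log f_l(X)-5s^{-1}\log(M^3/\eta).
\end{equation}

Inequalities \eqref{s1}--\eqref{s3} give $\sum_B\log\widehat q\ge\log r(B\mid W)-C\log^2(\kappa n)$ with probability at least $1-6\eta$. We sum over the blocks. The total failure probability is at most $12\eta/\varepsilon+1/n\le\delta$.
\end{proof}

\begin{remark}
For asymptotic purposes, the bound $q\le\kappa$ can be relaxed to $Q(q>\kappa)=o(1/n)$. Conditioning $Q$ on $\{q\le\kappa\}$ gives a density bounded by $2\kappa$ and changes the law of $O(n)$ observations by $o(1)$ in total variation. For example, $\kappa=n$ covers $\mathcal N_d(\theta,\mathrm{Id})$ with bounded $\|\theta\|$ in any dimension, taking $\mu=\mathcal N_d(0,\mathrm{Id})$.
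\end{remark}

We now compare tests. The competitor uses the sample $D_0$ of size $n$, and the SLRT has $\lceil(1+\varepsilon)n\rceil$ further observations for training.

\begin{corollary}[Twice the data suffice]\label{twice}
Let $\cP_0$ be any null hypothesis, and let $\varepsilon,\delta,\kappa,n,C$ be as in Theorem~\ref{main}.
\begin{enumerate}
\item[(a)] For every sequential likelihood ratio there is an estimator such that, under every $q\le\kappa$, with probability at least $1-\delta$,
\[
T^{\rm split}\ge T^{\rm seq}\,e^{-C\log^2(\kappa n)}.
\]
\item[(b)] Let $R\subset\cX^n$ be the rejection region of any level $\alpha$ test. Let $\cP'\subset\cP_0$ be finite, and let $F$ be the event that the maximal log-likelihoods of $D_0$ over $\cP'$ and $\cP_0$ differ by at most one. There is an estimator such that, under every $q\le\kappa$ and outside an event of probability at most $\delta$,
\[
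D_0\in R\cap F\quad\Longrightarrow\quad T^{\rm split}\ge\frac{e^{-1-C\log^2(\kappa n)}}{\alpha\,|\cP'|}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The ratios in (a) have the same denominator, so Theorem~\ref{main} applies with $k=0$. For (b), the function $1_R\sum_{p\in\cP'}p^{\otimes n}/(\alpha|\cP'|)$ has integral at most one. Add a constant to make it a density $r$, and apply (a).
\end{proof}

For instance, let $\cP_0$ be parametrized by a fixed bounded subset of $\mathbb R^d$, with $|\log p_\theta-\log p_{\theta'}|\le\dot\ell\,\|\theta-\theta'\|$ and $\E_q\dot\ell$ bounded. An $n^{-2}$-net has $O(n^{2d})$ points, and $F$ fails with probability $O(1/n)$. For polynomial $\kappa$, the SLRT at level $\alpha e^{O(\log^2n)}$ then has at least the power of the given test, minus $\delta+o(1)$. This level is $\alpha^{1-o(1)}$ when $\log(1/\alpha)\gg\log^2n$. Neither identifiability nor a nonsingular Fisher information is needed. Factor analysis models and Gaussian mixtures, with compact parameter sets and nondegenerate covariances, are covered together with their singularities.

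\subsection{Optimal splitting ratio}

Both halves of the sample in Corollary~\ref{twice}(a) are necessary, and a surplus in one cannot make up for a shortage in the other.

\begin{theorem}[Optimality of the even split]\label{even}
Fix $\varepsilon\in(0,1)$ and $A\ge2$. There are testing problems indexed by $n$, with alternative densities bounded by a power of $n$, and levels $\alpha_n$ such that the following holds.
\begin{enumerate}
\item[(a)] Some sequential likelihood ratio on $n$ observations exceeds $e^{n}/\alpha_n$ with probability tending to one, uniformly over the alternative.
\item[(b)] Take at most $n^A$ splits of at most $An$ observations, each with $n_0<n$ or $n_1\le(1-\varepsilon)n$, and take any estimators. Under some sequence of alternatives, the probability that the largest split likelihood ratio exceeds $1/\alpha_n$ tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
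Put $A'=A(A+1)$ and $\log(1/\alpha_n)=2A'n\log n$. Let $\F$ be a field with between $n^{9A'/\varepsilon}$ and $2n^{9A'/\varepsilon}$ elements, and let $\mu$ be uniform on $\F^2$. The null hypothesis consists of $\mu$ and all distributions supported on fewer than $n$ points. Under an alternative, $X=(U,g(U))$, where $U$ is uniform and $g$ is a polynomial of degree less than $d=\lceil(1-\varepsilon/2)n\rceil$. The density equals $|\F|$ on its support. All observed values of $U$ are distinct with probability tending to one.

On this event, the denominator of $T^{\rm seq}$ is one. Let $r$ be the uniform mixture over $g$. Then $\log T^{\rm seq}\ge(n-d)\log|\F|\ge3A'n\log n$ for large $n$, which proves (a).

If $n_0<n$, the empirical distribution of $D_0$ belongs to the null hypothesis and maximizes the likelihood over all distributions. Hence $T^{\rm split}\le1$. Otherwise $n_1<d$. Draw $g$ uniformly, so that its values at any $d$ distinct points are independent and uniform. For $X=(U,g(U))\in D_0$ we then have
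\[
\E\big[\widehat q(X)\,1\{U\text{ does not occur in }D_1\}\big]\le1.
\]
Apply Markov's inequality to the mean of $\widehat q$ over $D_0$, and take a union bound over these splits. With probability tending to one, each such mean is at most $n^{A+1}$. The inequality of arithmetic and geometric means then gives $\log T^{\rm split}\le A'n\log n$. The rejection probability thus tends to zero on average over $g$, and hence for some sequence of $g$.
\end{proof}

Every split of at most $(2-\varepsilon)n$ observations falls under (b). The factor two therefore cannot be improved, even if the ratio is selected after seeing the data. For a fixed ratio $m_0$, the required factor is at least $1/\min\{m_0,1-m_0\}$. In this sense $m_0=1/2$ is the unique minimax splitting ratio.

\section{Extension to the multi-stage SLRT}\label{extension}

A \textit{schedule} with $K$ fits is a vector $\tau$ of cut points $0<t_1<\dots<t_K<1$. Put $t_{K+1}=1$ and $N_j=\lfloor t_jN\rfloor$. For estimators $\widehat q_j$ based on $X_{[N_j]}$, define
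\[
T_\tau=\frac{\prod_{j=1}^K\prod_{N_j<i\le N_{j+1}}\widehat q_j(X_i)}{\sup_{p\in\cP_0}\prod_{i>N_1}p(X_i)}.
\]
This is a batched form of the sequential statistic in \citep{wrb}, and it has null expectation at most one. The case $K=1$ is the SLRT with $m_0=1-t_1$.

\begin{corollary}[Arbitrary null hypotheses]\label{stages}
Corollary~\ref{twice} holds for the statistic with $K$ fits that uses an initial training sample of size $\lceil(1/K+\varepsilon)n\rceil$ and divides $D_0$ at the points $n_{(j)}=\lfloor jn/K\rfloor$. The constants now also depend on $K$.
\end{corollary}

\begin{proof}
For large $n$, at least $(1+\varepsilon/2)n_{(j)}$ observations precede the $j$th block of $D_0$. Apply Theorem~\ref{main} with $(n,k,\varepsilon,\delta)$ replaced by $(n_{(j)},n_{(j-1)},\varepsilon/2,\delta/K)$, and sum over $j$.
\end{proof}

\subsection{Exact efficiency for point null hypotheses}

For a point null hypothesis we can remove both the density bound and the logarithmic term, provided the competing test has vanishing error probabilities. We can also treat averages. A \textit{design} is a finite set $S$ of schedules. Its test rejects when the mean of the $T_\tau$, $\tau\in S$, exceeds $1/\alpha$.

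\begin{definition}[Worst-case efficiency]
Consider point null hypotheses $p_n$, arbitrary sets of alternatives and levels $\alpha_n\to0$. Such a sequence is \emph{solvable} if some level $\alpha_n$ tests on $n$ observations have power tending to one uniformly over the alternatives. The \emph{efficiency} of $S$ is the supremum of all $c\in(0,1]$ such that, for every solvable sequence, there are estimators with which the test of $S$ at level $\alpha_n$ on $N=\lceil n/c\rceil$ observations also has power tending to one uniformly.
\end{definition}

For $u\in[0,1)$, let $\tau(u)$ be the smallest of $t_1,\dots,t_{K+1}$ that exceeds $u$. Define
\begin{equation}\label{game}
w(S)=\min_\nu\sup_{u\in[0,1)}\sum_{\tau\in S}\nu(\tau)\{\tau(u)-u\},
\end{equation}
where $\nu$ ranges over distributions on $S$. This is the value of an inspection game. One player chooses the time $u$ at which a feature of the alternative becomes learnable, and the other pays the delay until the next fit.

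\begin{theorem}[Efficiency of a design]\label{efficiency}
Every design $S$ has efficiency $1-w(S)$. If $c>1-w(S)$, then for every $\alpha_n\to0$ there is a solvable sequence for which the worst-case power tends to zero with all estimators. This remains true if the $T_\tau$ are computed on a fixed number of data-independent reorderings of the sample and the mean is replaced by the maximum.
\end{theorem}

A \textit{bet} against $p$ is a function $f$, bounded away from zero and infinity, with $\E_pf=1$. The next lemma converts a test into bets. Its key step is to withhold a few observations from the test, with probabilities that depend on how much they won.

\begin{lemma}\label{bets}
Let $\phi:\cX^n\to[0,1]$ be a test of $p$ with level $\alpha=e^{-L}<1$. For $\varepsilon\in(0,1/4]$ and $\beta\in(0,1)$, put
\[
\lambda=\min\Big\{\varepsilon n,\ \log\frac1\beta,\ \frac{\varepsilon L}{\log(1/\varepsilon)}\Big\},\qquad s=\frac\lambda L,\qquad n'=\Big\lceil\frac n{1-3\varepsilon}\Big\rceil.
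\]
There are bets $f_1,\dots,f_{n'}$, with $f_i$ determined by $X_{[i-1]}$ and independent random numbers, such that under every $q$ against which $\phi$ has power at least $1-\beta$,
\[
\Gamma:=\sum_{i=1}^{n'}\gamma(f_i)\ge(1-2\varepsilon)\lambda,\qquad\text{where }\gamma(f)=-\log\E_qf^{-s},
\]
with probability at least $1-5e^{-\varepsilon\lambda}$.
\end{lemma}

\begin{proof}
For a vector $y$ of length $t\le n$, let $M(y)=\alpha+\int\phi(y,\cdot)\,dP^{n-t}$. Define the bet
\[
f_y(x)=\varepsilon+(1-\varepsilon)M(y,x)/M(y)
\]
for $t<n$, and $f_y=1$ for $t=n$. Let $V(y)$ be the expectation of $\prod_{u=t+1}^nf_{Z_{[u-1]}}(Z_u)^{-s}$, where $Z_{[t]}=y$ and the remaining coordinates are i.i.d.\ from $q$. Since $\varepsilon+(1-\varepsilon)v\ge v^{1-\varepsilon}$, the product of all $n$ bets is at least $\{(\alpha+\phi)/(2\alpha)\}^{1-\varepsilon}$. Convexity in $\phi$ and $s\le1$ give
\[
V(\emptyset)\le2\big(\alpha^{s(1-\varepsilon)}+\beta\big)\le4e^{-(1-\varepsilon)\lambda}.
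\]

Start from the empty vector $Y_0$. At step $i$, set $f_i=f_{Y_{i-1}}$ and \emph{accept} $X_i$ with probability $\{\varepsilon/f_i(X_i)\}^s$. If it is accepted and $Y_{i-1}$ has length less than $n$, append it to obtain $Y_i$. Otherwise let $Y_i=Y_{i-1}$. Write $a=\varepsilon^s\in[1-\varepsilon,1]$ and $\rho_i=\E_qf_i^{-s}$. Given the past, the acceptance probability is $a\rho_i$. While the length is less than $n$,
\[
\E[V(Y_i)\mid\text{past}]=aV(Y_{i-1})+(1-a\rho_i)V(Y_{i-1})\le e^{a\gamma(f_i)}V(Y_{i-1}).
\]
Thus $V(Y_i)\exp\{-a\sum_{j\le i}\gamma(f_j)\}$ is a supermartingale. Let $A$ count the acceptances in $n'$ steps. As $V(Y_{n'})=1$ when $A\ge n$, Markov's inequality yields
\[
\Pr\{A\ge n,\ \Gamma<(1-2\varepsilon)\lambda\}\le4e^{-\varepsilon\lambda}.
\]
By the Azuma--Hoeffding inequality, $a\sum_i\rho_i\le A+\varepsilon n'$ except with probability $e^{-2\varepsilon^2n'}\le e^{-\varepsilon\lambda}$. If this holds and $A<n$, then $\sum_i\rho_i\le n'(1-2\varepsilon)/(1-\varepsilon)\le(1-\varepsilon)n'$. In that case $\Gamma\ge\sum_i(1-\rho_i)\ge\varepsilon n'\ge\lambda$.
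\end{proof}

\begin{proof}[Proof of Theorem~\ref{efficiency}]
Write $c^*=1-w(S)$ and $L=\log(1/\alpha_n)$.

\emph{Attainability.} Let $c<c^*$. Choose $\varepsilon\in(0,1/4]$ so that $\varrho=1/(1-3\varepsilon)$ satisfies $\varrho^2<c^*/c$. For a solvable sequence, Lemma~\ref{bets} applies with $\beta\to0$ and $\lambda\to\infty$, uniformly over the alternatives.

Independently of the data, draw $\tau$ from a minimizer $\nu$ in \eqref{game} and draw a position uniformly from $\{1,\dots,N\}$. Let $H=N_j$ if the position lies in the block $(N_j,N_{j+1}]$, and $H=0$ if it is at most $N_1$. For $1\le h\le n'$, all positions beyond $\lfloor\tau(h/N)N\rfloor$ have $H\ge h$. Therefore, for large $n$,
\[
N\Pr(H\ge h)\ge c^*N-h\ge\varrho(n'-h+1).
\]
By this stochastic ordering, we can construct an index $I\le H$ that takes each value $1,\dots,n'$ with probability $\varrho/N$ and is zero otherwise. Put $f_0=1$ and
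\[
g_{\tau j}=\sum_{i=0}^{n'}\Pr(I=i\mid\tau,\text{ block }j)\,f_i,
\]
with $g_{\tau j}=1$ if $\nu(\tau)=0$. Since $I\le H$, the density $g_{\tau j}p_n$ is an estimator based on $X_{[N_j]}$. We use it as $\widehat q_j$ in $T_\tau$.

The functional $\gamma$ is concave, by the inequality of arithmetic and geometric means followed by H\"older's inequality. Hence the quantities $\Gamma_\tau=\sum_j(N_{j+1}-N_j)\gamma(g_{\tau j})$ satisfy
\[
\sum_\tau\nu(\tau)\Gamma_\tau\ge\varrho\,\Gamma\ge(1+\varepsilon)\lambda
\]
with probability tending to one. Let $B_\tau\le T_\tau$ be the product of the bets $g_{\tau j}(X_i)$ over all blocks. Successive conditioning gives $\E[B_\tau^{-s}e^{\Gamma_\tau}]=1$. So $s\log B_\tau\ge\Gamma_\tau-\varepsilon\lambda/2$ for all $\tau$, except with probability $|S|e^{-\varepsilon\lambda/2}$. Some $\tau$ then has $\log T_\tau\ge(1+\varepsilon/2)L$. This exceeds $L+\log|S|$ for large $n$, and the test rejects.

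\emph{Impossibility.} Let $c\ge c^*+5\delta$ with $\delta>0$. By the minimax theorem for the finite set $S$, there are $u_1,\dots,u_J\in[0,1)$, possibly repeated, such that $J^{-1}\sum_l\{\tau(u_l)-u_l\}\ge w(S)-\delta$ for every $\tau\in S$. With $\bar u$ their mean and $v=c^*-\bar u+\delta$, we have
\begin{equation}\label{margin}
\frac1J\sum_l\{1-\tau(u_l)\}\le v,\qquad v^*:=\frac1J\sum_l(c-2\delta-u_l)_+\ge v+2\delta.
\end{equation}
Put $M=\lfloor\min\{n,L\}^{2/3}\rfloor$, $d_l=\lceil(u_l+\delta)M\rceil$ and $k_0=\lceil(c-\delta)M\rceil$. Let $\F$ be the smallest field of characteristic two with $\sum_l(k_0-d_l)_+\log|\F|\ge L$. Then $L\sim v^*JM\log|\F|$, and $|\F|$ grows faster than any power of $M$.

An observation is a blank symbol with probability $1-M/N$. Otherwise it is \emph{informative} and lies in $\F^{J+1}$. Informative observations are uniform under the null hypothesis. Under an alternative they equal $(U,g_1(U),\dots,g_J(U))$, where $U$ is uniform and $g_l$ is a polynomial of degree less than $d_l$. All observed values of $U$ are distinct with probability tending to one.

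Consider the test on $n$ observations that rejects if at least $k_0$ are informative and the first $k_0$ of these have distinct $U$ and can be interpolated by such polynomials. Its level is at most $|\F|^{-\sum_l(k_0-d_l)_+}\le\alpha_n$, and its power tends to one. The sequence is thus solvable.

Now draw the polynomials independently and uniformly. Fix a schedule, an ordering and estimators. Each factor $\widehat q_j(X)/p_n(X)$ is a likelihood ratio for the indicator of being informative, multiplied for informative $X$ by a density $f_j(X)$ relative to the uniform law. The indicators have the same law under both hypotheses, so the product of their ratios has mean at most one.

Suppose $k$ informative observations precede block $j$, and put $e_j=\#\{l:d_l\le k\}$. Given these data, an informative observation in block $j$ has conditional density at most $|\F|^{e_j}$ at points with a new value of $U$. The probability that its $U$ is new and $f_j(X)>|\F|^{e_j+\delta J}$ is thus at most $|\F|^{-\delta J}$. The expected number of informative observations is $M$, so with probability tending to one this never happens.

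Moreover, $k/M\to t_j$ in probability. Hence $e_j\le\#\{l:u_l<t_j\}$ with probability tending to one. Block $j$ contains $(t_{j+1}-t_j+o_P(1))M$ informative observations, and $\sum_j(t_{j+1}-t_j)1\{u<t_j\}=1-\tau(u)$. By \eqref{margin},
\[
\log T_\tau\le\{v+\delta+o_P(1)\}JM\log|\F|\le\Big\{\frac{v+\delta}{v+2\delta}+o_P(1)\Big\}L.
\]
A union bound over the schedules and orderings shows that the average power tends to zero.
\end{proof}

\subsection{Optimal schedules}

Define $\Psi(v)=0$ for $v<0$ and $\Psi(v)=1+\int_{v-1}^v\Psi(y)\,dy$ for $v\ge0$. Then $\Psi(1)=e$, $\Psi(2)=e^2-e$ and $\Psi(3)=e^3-2e^2+e/2$.

\begin{corollary}[Efficiency with $K$ fits]\label{values}
For point null hypotheses the following holds.
\begin{enumerate}
\item[(a)] The efficiency of a single schedule is one minus the length of its longest block, counting the initial block. It is $\min\{m_0,1-m_0\}$ for the SLRT. With $K$ fits its maximum is $K/(K+1)$, attained only by equal blocks.
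\item[(b)] Over all designs with at most $K$ fits per schedule, the supremum of the efficiency is $1-1/\Psi(K)$. For $K=1,2,3$ this is $0.632$, $0.786$ and $0.850$, to three decimals.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows directly from \eqref{game}. Part (b) requires the value of the game of \citet{diamond}, which we derive for completeness.

Let $V$ be uniform on $(0,1)$, and place cuts at $1-\Psi(V+j)/\Psi(K)$ for $j=0,\dots,K-1$. If $1-u=\Psi(v)/\Psi(K)$ with $v\in[0,K]$, then
\[
\E\{1-\tau(u)\}=\frac1{\Psi(K)}\int_{v-1}^v\Psi(y)\,dy=1-u-\frac1{\Psi(K)}.
\]
The expected delay is thus $1/\Psi(K)$ for these $u$, and it is smaller for all later $u$. Rounding the cuts up to a fine grid gives designs with $w(S)\le1/\Psi(K)+\varepsilon$.

Conversely, put $h(v)=\Psi(K-v)$. Let $u$ be random with
\[
\Pr\{u\le1-\Psi(v)/\Psi(K)\}=h(v)/\Psi(K),\qquad v\in[0,K].
\]
For any schedule, $\E\{1-\tau(u)\}\le\sum_j(t_{j+1}-t_j)\Pr(u\le t_j)$. Moving cuts beyond $1-1/\Psi(K)$ to that point does not decrease this bound. We may thus write the cuts as $1-\Psi(v_j)/\Psi(K)$ with $0\le v_1<\dots<v_k\le K$ and $k\le K$. With $v_0=-1$,
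\begin{align*}
\Psi(K)^2\,\E\{1-\tau(u)\}&\le\sum_{j=1}^k\int_{(v_{j-1},v_j]}h(v_j)\,d\Psi(y)\\
&\le\int h(y+1)\,d\Psi(y)+\sum_{j=1}^k\omega(v_j),
\end{align*}
where $\omega(v)=\int_{(v-1,v]}\{h(v)-h(y+1)\}\,d\Psi(y)\ge0$. The second inequality holds because $h(v)-h(y+1)$ is nonnegative for $y\ge v-1$ and nonpositive otherwise. The function $\omega$ is continuous and piecewise smooth on $[0,K]$, and
\[
\omega'(v)=h'(v)\{\Psi(v)-\Psi(v-1)\}+\{h(v)-h(v+1)\}\Psi'(v)=0,
\]
since $\Psi'(v)=\Psi(v)-\Psi(v-1)$. So $\omega$ is constant. Both inequalities are equalities for $k=K$ and $v_j=V+j-1$. These schedules therefore minimize the expected delay against the random $u$, and by the first paragraph the minimum is $1/\Psi(K)$. Hence $w(S)\ge1/\Psi(K)$.
\end{proof}

Cross-fitting and subsampling combine ordinary split likelihood ratios by arithmetic or geometric means. With any fixed number of splits and any ratios, their efficiency is at most $1-1/e$. With a common ratio it is at most $1/2$. Two nested fits on three equal blocks have efficiency $2/3$, which exceeds both bounds.

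The role of the null hypothesis is also visible. Averaging over splitting ratios raises the efficiency from $1/2$ towards $1-1/e$ for point null hypotheses, whereas by Theorem~\ref{even} it cannot lower the factor two for general ones. Finally, the factor $1+1/K$ in Corollary~\ref{stages} is optimal among single schedules. Indeed, for $L=n$ the example in the proof of Theorem~\ref{efficiency} has $\log\kappa=O(n^{1/3})$, while $\log T_\tau$ falls short of $L$ by a multiple of $n$.

\begin{remark}\label{fixed}
These efficiencies concern tests that keep the level $\alpha_n$ of the competitor. If a fixed level $\alpha$ is enough, a solvable sequence needs only $n_1=n'$ and $n_0=\lceil\varepsilon n\rceil$. Use the mean of the bets in Lemma~\ref{bets}. By concavity of $\gamma$, the conditional probability of not rejecting is at most $\alpha^{-s}e^{-n_0\Gamma/n'}$, which tends to zero in probability. This agrees with the small ratios found in \citep{sd} for low-dimensional null hypotheses in large models.
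\end{remark}

\section{Conclusion}\label{conclusion}

The worst-case price of data splitting can be determined without a limit distribution. A single fit recovers the likelihood of any sequential predictor up to a squared logarithm, so an even split of twice the data matches sequential universal inference for every null hypothesis. No other ratio has this guarantee, and $K$ nested fits lower the factor to $1+1/K$. For point null hypotheses, the efficiency of every design is given by the game \eqref{game}.

These results describe what the SLRT can achieve with a suitable estimator. Our estimators are randomized and are built from the competing test. The constants in Theorem~\ref{main} are large, and its logarithmic term is negligible only when the evidence or $\log(1/\alpha)$ exceeds $\log^2n$. We do not know whether this term can be replaced by a constant for bounded densities. By Remark~\ref{mle}, maximum likelihood does not share the guarantees, and for that estimator model-specific choices of the ratio remain useful.

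\begin{thebibliography}{99}

\bibitem[Audibert(2007)]{audibert}
Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. \textit{Advances in Neural Information Processing Systems} \textbf{20}.

\bibitem[Barron(1987)]{barron}
Barron, A. R. (1987). Are Bayes rules consistent in information? In \textit{Open Problems in Communication and Computation} 85--91. Springer.

\bibitem[Cox(1975)]{cox}
Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \textit{Biometrika} \textbf{62} 441--444.

\bibitem[Diamond(1982)]{diamond}
Diamond, H. (1982). Minimax policies for unobservable inspections. \textit{Math. Oper. Res.} \textbf{7} 139--153.

\bibitem[Dunn et~al.(2023)]{dunn}
Dunn, R., Ramdas, A., Balakrishnan, S. and Wasserman, L. (2023). Gaussian universal likelihood ratio testing. \textit{Biometrika} \textbf{110} 319--337.

\bibitem[Gui et~al.(2026)]{gui}
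Gui, Y., Engelman, M., Herd, P., Sicinski, K., Small, D. S. and Ren, Z. (2026). Adaptive sample splitting for large-scale testing of composite hypotheses. arXiv:2612.44988.

\bibitem[van der Hoeven et~al.(2023)]{hoeven}
van der Hoeven, D., Zhivotovskiy, N. and Cesa-Bianchi, N. (2023). High-probability risk bounds via sequential predictors. arXiv:2308.07588.

\bibitem[Kanade et~al.(2022)]{kanade}
Kanade, V., Rebeschini, P. and Va\v{s}kevi\v{c}ius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

\bibitem[Koning and van Meer(2025)]{koning}
Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.

\bibitem[Marton(1986)]{marton}
Marton, K. (1986). A simple proof of the blowing-up lemma. \textit{IEEE Trans. Inform. Theory} \textbf{32} 445--446.

\bibitem[Pull and Ramdas(2026)]{pull}
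Pull, Y. and Ramdas, A. (2026). Gaffke likelihood ratio test and universal inference. arXiv:2612.37368.

\bibitem[Shamir(1979)]{shamir}
Shamir, A. (1979). How to share a secret. \textit{Comm. ACM} \textbf{22} 612--613.

\bibitem[Shi and Drton(2024)]{shi}
Shi, H. and Drton, M. (2024). On universal inference in Gaussian mixture models. arXiv:2407.19361.

\bibitem[Strieder and Drton(2022)]{sd}
Strieder, D. and Drton, M. (2022). On the choice of the splitting ratio for the split likelihood ratio test. arXiv:2203.06748.

\bibitem[Takatsu(2025)]{takatsu}
Takatsu, K. (2025). On the precise asymptotics of universal inference. arXiv:2503.14717.

\bibitem[Tse and Davison(2022)]{tse}
Tse, T. and Davison, A. C. (2022). A note on universal inference. \textit{Stat} \textbf{11} e501.

\bibitem[Wasserman et~al.(2020)]{wrb}
Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \textit{Proc. Natl. Acad. Sci. USA} \textbf{117} 16880--16890.

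\bibitem[Yang and Barron(1999)]{yb}
Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \textit{Ann. Statist.} \textbf{27} 1564--1599.

\end{thebibliography}
\end{document}
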